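# A short proof by averaging of a convergence theorem for generalized mixed equilibrium problems, variational inequalities, and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong convergence theorem of Bnouhachem and Chen for a common solution of a generalized mixed equilibrium problem, a variational inequality, and a fixed point problem in a real Hilbert space. The squared error is bounded by an affine function of a weighted mean of the iterates, and an ergodic argument identifies the weak cluster points of these means. Asymptotic regularity, residual estimates, and the demiclosedness principle are not needed, and four of the five bounded variation hypotheses are weakened to convergence. We assume that the two step size sequences converge to interior points of their admissible intervals. The original proof uses this tacitly, and we show that the statement is false in both endpoint cases left open by its printed hypotheses.

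## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. Given $F_1:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$, and $D:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

$$F_1(x,y)+\varphi(y)-\varphi(x)+\langle Dx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

We write $GMEP(F_1,\varphi,D)$ for its solution set. The choice $F_1=0$, $\varphi=0$, $D=A$ gives the variational inequality

$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C,\tag{1.2}$$

with solution set $VI(C,A)$.

**Definition 1.1** Let $\kappa>0$. A mapping $B:C\to H$ is

- (a) $\kappa$-Lipschitzian if $\|Bx-By\|\le\kappa\|x-y\|$ for all $x,y\in C$ (nonexpansive if $\kappa=1$, a contraction if $\kappa<1$);
- (b) $\kappa$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in C$;
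- (c) $\kappa$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$ for all $x,y\in C$.

Let $T:C\to C$ be nonexpansive with a fixed point, and let $u\in C$. In 1992, Wittmann [2] proved the strong convergence of Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ under the conditions

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.3}$$

Yamada's hybrid steepest descent method [3] extends this iteration to hierarchical problems, in which a variational inequality is posed over $\operatorname{Fix}(T)$. In 2013, Wang and Xu [4] studied the variant

$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C[\alpha_n\rho Ux_n+(I-\alpha_n\mu F)Ty_n],\tag{1.4}$$

with $S$ nonexpansive, $U$ Lipschitzian, and $F$ Lipschitzian and strongly monotone. In 2014, Bnouhachem and Chen [5] added steps for (1.1) and (1.2). Their convergence theorem [5, Theorem 3.1] is the subject of this paper.

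The proof in [5] first establishes asymptotic regularity, that is, $\|x_{n+1}-x_n\|\to0$. It then shows that a series of residuals tend to zero. Finally, it treats the three constraints separately, by demiclosedness, a Minty-type argument, and maximal monotonicity. Karahan [6] uses the same chain of estimates for a related method.

The shortest earlier approach known to us for schemes of this kind goes through general theorems on sequences of nonexpansive mappings. Chancelier [7] treats projection and equilibrium steps by passing to a limit mapping. Aoyama and Kimura [8] reduce hybrid steepest descent to a Halpern iteration, to which the theorem of Aoyama et al. [9] applies. These general theorems still rest on asymptotic regularity, and so require quantitative control of the differences between consecutive mappings.

In this paper we keep the limit mapping and dispense with asymptotic regularity. Summing the usual one-step estimate for the distance to the solution $z$ gives

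$$\|x_N-z\|^2\le2\langle g,w_N-z\rangle+o(1),$$

where $g$ is a fixed vector and $w_N$ is a weighted mean of the iterates. It is therefore enough to locate the weak cluster points of the *means*. This takes a few lines, by the argument behind the nonlinear ergodic theorems of Baillon [10] and Brézis and Browder [11], and it needs only pointwise convergence of the mappings. Means in the form of Banach limits were applied to Halpern's iteration by Shioji and Takahashi [12], but there in combination with asymptotic regularity.

We obtain the theorem of [5] for step sizes with interior limits. Remark 3.1 and Example 4.1 explain why this correction to its printed statement is necessary.

## 2 Preliminaries

We use the Banach contraction principle, the weak sequential compactness of bounded closed convex sets, and the fact that a nonexpansive self-mapping of $C$ has a closed convex fixed point set. We also use that $P_C$ is nonexpansive and that, for $u\in C$ and $v\in H$,

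$$u=P_Cv\iff\langle v-u,y-u\rangle\le0,\quad\forall y\in C.\tag{2.1}$$

**Assumption 2.1** The bifunction $G:C\times C\to\mathbb R$ satisfies, for all $x,y,v\in C$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tv+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

The only other result we quote is the existence theorem that makes the algorithm well defined.

**Lemma 2.1** ([13]; [14, Lemma 2.12]) *Under Assumption 2.1, for every $v\in H$ and $r>0$ there is $u\in C$ such that $G(u,y)+\frac1r\langle y-u,u-v\rangle\ge0$ for all $y\in C$.*

The next lemma collects standard facts about a forward-backward step. It serves for both (1.1) and (1.2).

**Lemma 2.2** *Let $G$ satisfy Assumption 2.1, and let $B:C\to H$ be $\kappa$-inverse strongly monotone. For $r>0$ and $x\in C$, exactly one point $u=J_rx\in C$ satisfies*

$$G(u,y)+\langle Bx,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.\tag{2.2}$$

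*This point depends continuously on $r$, and for $x,x'\in C$,*

$$\|J_rx-J_rx'\|^2+\Big(1-\frac r{2\kappa}\Big)\|(x-J_rx)-(x'-J_rx')\|^2\le\|x-x'\|^2.\tag{2.3}$$

*Proof* Existence is Lemma 2.1 with $v=x-rBx$. Let $u$ and $u'$ solve (2.2) for the data $(r,x)$ and $(s,x')$, respectively. Test each inequality at the other solution and add. By (A2),

$$\Big\langle\frac{x-u}r-\frac{x'-u'}s,\,u-u'\Big\rangle\ge\langle Bx-Bx',u-u'\rangle.$$

For $x'=x$ this gives $\|u-u'\|\le|1-s/r|\,\|x-u\|$, which proves uniqueness and continuity. For $s=r$, with $e=(x-u)-(x'-u')$ and $b=Bx-Bx'$, it gives

$$\langle e,u-u'\rangle\ge r\langle b,x-x'-e\rangle\ge r\big(\kappa\|b\|^2-\|b\|\|e\|\big)\ge-\frac r{4\kappa}\|e\|^2.$$

Substituting in $\|x-x'\|^2=\|u-u'\|^2+2\langle e,u-u'\rangle+\|e\|^2$ yields (2.3). ∎

We now define the means. Let $\{a_n\}\subset(0,1)$ satisfy (1.3), with $a_n$ in place of $\alpha_n$, and put

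$$p_0=1,\qquad p_{n+1}=\frac{p_n}{1-a_n},\qquad c_n=p_{n+1}-p_n=a_np_{n+1}.$$

Since $c_n\ge a_n$, the sequence $\{p_n\}$ increases to infinity. For a sequence $\{s_n\}$ of numbers or vectors, set

$$M_N[s_n]=\frac1{p_N}\sum_{n=0}^{N-1}c_ns_n.$$

**Lemma 2.3** *Let $\{s_n\}$ be a bounded real sequence. As $N\to\infty$:*

- (i) *if $s_n\to s$, then $M_N[s_n]\to s$;*
- (ii) *$M_N[s_n-s_{n+1}]\to0$.*

*Proof* The weights $c_n/p_N$ are positive, have sum $1-1/p_N$, and tend to zero for each fixed $n$. This gives (i).

For (ii), put $a_{-1}=c_{-1}=0$. We have

$$\sum_{n<N}c_n(s_n-s_{n+1})=\sum_{n<N}(c_n-c_{n-1})(s_n-s_N),\qquad c_n-c_{n-1}=a_nc_n+(a_n-a_{n-1})p_n.$$

Hence

$$\big|M_N[s_n-s_{n+1}]\big|\le2\sup_n|s_n|\,\Big(M_N[a_n]+\sum_{n<N}|a_n-a_{n-1}|\frac{p_n}{p_N}\Big).$$

The first term in parentheses tends to zero by (i), and the second by dominated convergence. ∎

## 3 The method and some properties

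We work with the following data.

- The bifunction $F_1$ satisfies Assumption 2.1, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous.
- The mappings $D,A:C\to H$ are inverse strongly monotone, with constants $\theta$ and $\alpha$, respectively.
- The mappings $S,T:C\to C$ are nonexpansive.
- The mapping $U:C\to H$ is $\tau$-Lipschitzian, and $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone.

We assume that

$$\Omega:=\operatorname{Fix}(T)\cap VI(C,A)\cap GMEP(F_1,\varphi,D)\ne\emptyset,$$

and that $0<\mu<2\eta/k^2$ and $0\le\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu k^2)}$. Put $\sigma=\nu-\rho\tau\in(0,1]$.

**Algorithm 3.1** [5] Start from $x_0\in C$. For $n\ge0$, determine $u_n,z_n,y_n,x_{n+1}\in C$ by

$$
\begin{aligned}
&F_1(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Dx_n,y-u_n\rangle+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
&z_n=P_C[u_n-\lambda_nAu_n],\\
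&y_n=\beta_nSx_n+(1-\beta_n)z_n,\\
&x_{n+1}=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_n\mu F\big)Ty_n\big].
\end{aligned}
$$

Here $r_n\in(0,2\theta)$, $\lambda_n\in(0,2\alpha)$, $\alpha_n\in(0,1)$, and $\beta_n,\gamma_n\in[0,1]$, with $\alpha_n+\gamma_n\le1$.

We shall prove convergence under the following conditions:

- (C1) $\{\alpha_n\}$ satisfies (1.3);
- (C2) $\gamma_n\to0$ and $\beta_n/\alpha_n\to0$;
- (C3) $r_n\to r\in(0,2\theta)$ and $\lambda_n\to\lambda\in(0,2\alpha)$.

**Remark 3.1** These conditions compare with conditions (a)–(f) of [5] as follows.

- Besides (C1) and (C2), [5] requires $\{\beta_n\}$, $\{\gamma_n\}$, $\{r_n\}$, and $\{\lambda_n\}$ to have bounded variation, with $r=\lim r_n>0$ and $\lambda=\lim\lambda_n<2\alpha$. We use only the convergence of these four sequences.
- The inequality $\liminf\lambda_n<\limsup\lambda_n$ in (f) must be read with $\le$, since a sequence of bounded variation converges.
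- The requirements $r<2\theta$ and $\lambda>0$ are not stated in [5]. They are used in the proof of [5, Lemma 3.2], where the factors $r_n(2\theta-r_n)$ and $\lambda_n(2\alpha-\lambda_n)$ are treated as bounded away from zero. Example 4.1 gives a counterexample for *every* choice of step sizes with $r=2\theta$ or $\lambda=0$.

Thus, among the step size sequences admitted in [5], (C3) excludes exactly those for which the statement there is false.

The first lemma contains the whole convergence argument.

**Lemma 3.1** *Let $\{a_n\}\subset(0,1)$ satisfy (1.3), and let $V_n:C\to H$ be $(1-a_n)$-Lipschitzian. Suppose that $W:C\to C$, $z\in C$, and $g\in H$ satisfy:*

- (i) *$V_nx\to Wx$ for each $x\in C$;*
- (ii) *$g_n:=(V_nz-z)/a_n\to g$;*
- (iii) *$\langle g,w-z\rangle\le0$ for each $w\in\operatorname{Fix}(W)$.*

*Then, for any $x_0\in C$, the sequence $x_{n+1}=P_CV_nx_n$ converges strongly to $z$.*

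*Proof* Since $\|x_{n+1}-z\|\le(1-a_n)\|x_n-z\|+a_n\|g_n\|$, induction gives $\|x_n-z\|\le\max\{\|x_0-z\|,\sup_m\|g_m\|\}$. So $\{x_n\}$ is bounded.

Put $d_n=\|x_n-z\|^2$. By (2.1) and the identity $V_nx_n-z=(V_nx_n-V_nz)+a_ng_n$,

$$d_{n+1}\le\langle V_nx_n-z,x_{n+1}-z\rangle\le\tfrac12(1-a_n)d_n+\tfrac12d_{n+1}+a_n\langle g_n,x_{n+1}-z\rangle.$$

Multiplying by $2p_{n+1}$ and rearranging, we get

$$p_{n+1}d_{n+1}\le p_nd_n+2c_n\langle g_n,x_{n+1}-z\rangle.\tag{3.1}$$

Let $w_N=z+M_N[x_{n+1}-z]$. This is a convex combination of $z,x_1,\dots,x_N$, so $\{w_N\}$ is a bounded sequence in $C$. Sum (3.1) over $n<N$, divide by $p_N$, and apply Lemma 2.3(i) to $\langle g_n-g,x_{n+1}-z\rangle\to0$. The result is

$$d_N\le2\langle g,w_N-z\rangle+o(1).\tag{3.2}$$

Choose $N_j\to\infty$ such that $d_{N_j}\to\limsup_Nd_N$ and $w_{N_j}\rightharpoonup w\in C$. By (3.2) and (iii), it suffices to show that $Ww=w$.

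Since $Ww\in C$, condition (i) gives

$$\|x_{n+1}-Ww\|\le\|V_nx_n-V_nw\|+\|V_nw-Ww\|\le\|x_n-w\|+o(1).$$

Square this inequality, using the boundedness of $\{x_n\}$, and expand the left side about $w$:

$$\|w-Ww\|^2+2\langle x_{n+1}-w,w-Ww\rangle\le\|x_n-w\|^2-\|x_{n+1}-w\|^2+o(1).$$

Now apply $M_N$. By Lemma 2.3 and the identity $M_N[x_{n+1}-w]=w_N-w+(w-z)/p_N$,

$$\|w-Ww\|^2+2\langle w_N-w,w-Ww\rangle\le o(1).$$

The inner product tends to zero along $\{N_j\}$, so $Ww=w$. ∎

It remains to put Algorithm 3.1 in this form. The bifunction $G(x,y)=F_1(x,y)+\varphi(y)-\varphi(x)$ satisfies Assumption 2.1; for (A3), use the lower semicontinuity of $\varphi$. Let $J_s$ be the mapping of Lemma 2.2 for the pair $(G,D)$, and let $Q_s$ be the one for the pair $(0,A)$. By (2.1), $Q_s=P_C(I-sA)$. Putting $u=x$ in (2.2) shows that

$$\operatorname{Fix}(J_s)=GMEP(F_1,\varphi,D),\qquad\operatorname{Fix}(Q_s)=VI(C,A),\qquad\forall s>0.\tag{3.3}$$

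The algorithm now reads $x_{n+1}=P_CV_nx_n$, where

$$
\begin{gathered}
V_n=\alpha_n\rho U+\gamma_nI+L_nTY_n,\\
L_n=(1-\gamma_n-\alpha_n)I+\alpha_n(I-\mu F),\qquad Y_n=\beta_nS+(1-\beta_n)Q_{\lambda_n}J_{r_n}.
\end{gathered}\tag{3.4}
$$

The following estimate is essentially Yamada's [3]. It does not use (C1)–(C3).

**Lemma 3.2** *The mappings $I-\mu F$, $L_n$, and $V_n$ have Lipschitz constants at most $1-\nu$, $1-\gamma_n-\nu\alpha_n$, and $1-\sigma\alpha_n$, respectively.*

*Proof* Expanding the square gives

$$\|(x-y)-\mu(Fx-Fy)\|^2\le(1-2\mu\eta+\mu^2k^2)\|x-y\|^2=(1-\nu)^2\|x-y\|^2.$$

The bound for $L_n$ follows from the triangle inequality. By (2.3), $Y_n:C\to C$ is nonexpansive. So the constant of $V_n$ is at most $\alpha_n\rho\tau+\gamma_n+(1-\gamma_n-\nu\alpha_n)=1-\sigma\alpha_n$. ∎

**Theorem 3.1** *Under the standing assumptions of this section and (C1)–(C3), there is exactly one $z\in\Omega$ such that*

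$$\langle\rho Uz-\mu Fz,x-z\rangle\le0,\qquad\forall x\in\Omega,\tag{3.5}$$

*and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $z$.*

*Proof* The mapping $W=TQ_\lambda J_r$ is nonexpansive by (2.3). We first check that $\operatorname{Fix}(W)=\Omega$, by the usual argument for compositions (compare [15, Proposition 2.10]). The inclusion $\Omega\subset\operatorname{Fix}(W)$ follows from (3.3). Conversely, if $Ww=w$ and $q\in\Omega$, then

$$\|w-q\|\le\|Q_\lambda J_rw-q\|\le\|J_rw-q\|\le\|w-q\|,$$

so equality holds throughout. As $r<2\theta$ and $\lambda<2\alpha$, (2.3) gives first $J_rw=w$ and then $Q_\lambda w=w$. Hence also $Tw=w$, and $w\in\Omega$.

In particular, $\Omega$ is closed and convex. By (2.1), inequality (3.5) says that $z$ is a fixed point of $P_\Omega(I-\mu F+\rho U)$. By Lemma 3.2, this self-mapping of $\Omega$ has Lipschitz constant at most $1-\sigma$. So $z$ exists and is unique.

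We apply Lemma 3.1 with $a_n=\sigma\alpha_n$ and $g=(\rho Uz-\mu Fz)/\sigma$. The Lipschitz bound is Lemma 3.2, and (iii) is (3.5). For $x\in C$, Lemma 2.2 gives

$$\|Q_{\lambda_n}J_{r_n}x-Q_\lambda J_rx\|\le\|J_{r_n}x-J_rx\|+\|Q_{\lambda_n}J_rx-Q_\lambda J_rx\|\to0.$$

Since $\alpha_n,\beta_n,\gamma_n\to0$, we get $V_nx\to Wx$, which is (i). Finally, $Tz=z$ and $Y_nz-z=\beta_n(Sz-z)$, so

$$\|V_nz-z-a_ng\|=\|L_nTY_nz-L_nTz\|\le\beta_n\|Sz-z\|=o(a_n),$$

which is (ii). Hence $x_n\to z$. ∎

## 4 Applications

We record two special cases, corresponding to [5, Corollaries 4.1 and 4.2], and then examine the endpoints excluded by (C3).

**Corollary 4.1** *In the setting of Section 3, let $A=0$ and $\gamma_n=0$. Assume (C1), $\beta_n/\alpha_n\to0$, and $r_n\to r\in(0,2\theta)$. Then $\{x_n\}$ converges strongly to the unique solution of (3.5), where $\Omega=\operatorname{Fix}(T)\cap GMEP(F_1,\varphi,D)$.*

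*Proof* The iteration does not depend on $\lambda_n$, so we may apply Theorem 3.1 with $\lambda_n=\alpha$. ∎

**Corollary 4.2** *Under the hypotheses of Corollary 4.1, let $f:C\to H$ be a contraction, and replace the last line of the algorithm by*

$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)Ty_n].$$

*Then $\{x_n\}$ converges strongly to the unique $z\in\Omega$ with $\langle f(z)-z,x-z\rangle\le0$ for all $x\in\Omega$.*

*Proof* Take $U=f$, $F=I$, and $\rho=\mu=k=\eta=1$, so that $\nu=1$. ∎

**Example 4.1** Let $\{r_n\}\subset(0,2\theta)$ and $\{\lambda_n\}\subset(0,2\alpha)$ be any sequences with $\lambda_n\to0$ or $r_n\to2\theta$. Take

$$H=C=\mathbb R,\quad F_1=0,\quad\varphi=0,\quad F=I,\quad U\equiv1,\quad\rho=\mu=k=\eta=1,\quad\tau=\tfrac12,$$

and choose the remaining mappings as follows.

- If $\lambda_n\to0$, take $A=I/\alpha$, $D=0$, $S=T=I$, and put $\varepsilon_n=\lambda_n/\alpha$.
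- Otherwise, take $A=0$, $D=I/\theta$, $S=T=-I$, and put $\varepsilon_n=2-r_n/\theta$.

In both cases $\Omega=\{0\}$, $0<\varepsilon_n\to0$, and $TY_nx=(1-(1-\beta_n)\varepsilon_n)x$. Set

$$\alpha_n=\min\Big\{\frac12,\ \frac1{n+1}+\sup_{m\ge n}\sqrt{\varepsilon_m}\Big\},\qquad\beta_n=\gamma_n=\alpha_n^2.$$

These three sequences are nonincreasing. They satisfy (C1), (C2), and conditions (a)–(d) of [5], and $\varepsilon_n=o(\alpha_n)$. By (3.4),

$$V_nx=\alpha_n+(1-\alpha_n-\delta_n)x,\qquad\delta_n=(1-\gamma_n-\alpha_n)(1-\beta_n)\varepsilon_n=o(\alpha_n).$$

Lemma 3.1 applies with $a_n=\alpha_n/2$, $W=I$, $z=1$, and $g=0$. Therefore $x_n\to1\notin\Omega$.

## 5 Conclusions

Under (C1)–(C3), the strong convergence of the method of Bnouhachem and Chen follows from one lemma on pointwise convergent contractions. Its proof averages two one-step inequalities, one centered at the solution and the other at a weak cluster point of the means. No estimate of $\|x_{n+1}-x_n\|$ or of any residual of the iterates is required. Bounded variation enters only through the scalar summation by parts in Lemma 2.3, and is therefore needed only for $\{\alpha_n\}$. The requirements $\lambda>0$ and $r<2\theta$, implicit in the original proof, cannot be omitted.
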